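# Sharp Oracle Properties of the Smoothing Elastic Net in the Cameron–Martin Norm and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive function-on-scalar smoothing elastic net, *AFSSEN*, of Mirshani and Reimherr selects predictors with one penalty and smooths their coefficient functions with another. Its most distinctive guarantee is a strong oracle property in the *Cameron–Martin* norm, which controls derivatives. We show that the hypotheses stated for this guarantee cannot hold together, and we replace them with necessary and sufficient conditions. For sub-Gaussian errors and designs with bounded sparse eigenvalues, we find all tuning sequences that recover the support. We also find the exact order of the distance to the oracle in every norm that is diagonal in the eigenbasis of the kernel. No irrepresentable condition is needed.

For example, take $N$ observations, $I$ predictors of which boundedly many are significant, and coefficients in a Sobolev ball. The signal threshold for the oracle property is then $(\log I/N)^{1/2}$ in the norm of the data, but $(\log I/N)^{1/4}$ in the Cameron–Martin norm.

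## 1 Introduction

Many studies now record a curve for each subject together with a very large number of scalar covariates. In *functional data analysis* this leads to a high-dimensional function-on-scalar regression, where one must both find the relevant covariates and estimate their effects. Often the derivatives of these effects, such as growth velocities, matter as much as the effects themselves. It is then important to know whether variable selection has a cost in a norm that measures smoothness.

Barber et al. (2017) obtained convergence rates for the *Function-on-Scalar LASSO*, FSL. Fan and Reimherr (2017) added the adaptive weights of Zou (2006) and proved a strong oracle property in the norm of the outcome space $\mathbb H$. Parodi and Reimherr (2018) proposed FLAME, which selects and smooths through a single penalty in the norm of a subspace $\mathbb K$. Mirshani and Reimherr (2019), henceforth MR, gave the two tasks separate penalties. Their main theorem lists sufficient conditions for the resulting estimate, AFSSEN, to recover the support and to lie within $o_P(N^{-1/2})$ of the oracle in $\mathbb H$ and in $\mathbb K$. All our comments on MR concern the arXiv version of May 2019.

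Later work has mainly addressed computation and other models. Boschi et al. (2021) gave a fast group elastic net solver, and Boschi et al. (2023) proved selection and estimation consistency for function-on-function regression. For scalar outcomes and functional predictors, Guo et al. (2023) analyzed a functional elastic net, and Fathi et al. (2025) proved an oracle property for an adaptive $\mathbb K$-norm penalty. The last two papers assume an irrepresentable condition. To our knowledge, no earlier work gives necessary conditions for AFSSEN or the order of its distance to the oracle in a smoothness norm.

The sufficient conditions also have a gap: for a fixed kernel, the hypotheses of MR for the $\mathbb K$-norm statement are contradictory (Proposition 1). We prove that the property nevertheless holds, and we determine exactly when. The key observation is that, on the true support, the sparsity penalty acts as a ridge penalty that is the same at every frequency. Its effect is therefore governed by the roughness of the oracle estimate, which has a signal part and a noise part. We identify both parts in every diagonal norm and prove matching lower bounds. We also find the exact amount of smoothing that selection can tolerate.

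Several of our tools are borrowed. Support recovery uses the witness construction of Zhao and Yu (2006) and Wainwright (2009), as MR do. The comparison of a LASSO with its noiseless version follows van de Geer (2018). Our counterexamples use designs of the type found in Zhao and Yu (2006) and Zou (2006). Van de Geer et al. (2011) showed that the scalar adaptive LASSO needs a weighted irrepresentable condition, which large coefficients supply, and our minimum signal condition reflects the same phenomenon.

Section 2 describes the model and the estimate, and Section 3 states the main theorem. Section 4 treats data-driven tuning, Section 5 works out two settings, and Section 6 concludes. The remaining proofs are in the Supplementary Material.

## 2 Background and Methodology

Let $\mathbb H$ be an infinite-dimensional real separable Hilbert space. Let $K$ be a fixed positive definite trace class operator with eigenvalues $\theta_1\ge\theta_2\ge\dots>0$ and orthonormal eigenbasis $\{v_j\}$. Write $x[j]=\langle x,v_j\rangle_{\mathbb H}$. For a sequence $\psi_j\ge0$ define
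$$\|x\|_\psi^2=\sum_j\psi_j\,x[j]^2\in[0,\infty].$$
The choice $\psi_j=1$ gives $\|\cdot\|_{\mathbb H}$. The choice $\psi_j=1/\theta_j$ gives the norm of the Cameron–Martin space $\mathbb K=K^{1/2}\mathbb H$. For a vector of functions, squared norms are summed over the coordinates.

Let $L$ be a fixed bounded operator with $Lv_j=\eta_jv_j$ and $\eta_j\ge 0$. Put $a_j=\eta_j^2/\theta_j$ and $J(x)=\sum_ja_jx[j]^2$, so that $J(x)=\|Lx\|_{\mathbb K}^2$ on $\mathbb K$. Let $C\neq0$ be a fixed covariance operator, with $\sigma_j^2=\langle Cv_j,v_j\rangle$ and $\sigma^2=\sum_j\sigma_j^2<\infty$.

**Assumption 1.** The outcomes satisfy
$$Y_n=\sum_{i=1}^IX_{ni}\beta_i^\star+\epsilon_n,\qquad n=1,\dots,N.$$
The design $\mathbf X$ is deterministic, and $\hat\Sigma=N^{-1}\mathbf X^\top\mathbf X$ has unit diagonal. The errors are i.i.d. and $C$-subgaussian, meaning that $\mathrm E\exp\langle x,\epsilon_n\rangle\le\exp(\langle x,Cx\rangle/2)$ for all $x\in\mathbb H$. The support $\mathcal S$ of $\beta^\star$ has $I_0$ elements.

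The FSL estimate $\tilde\beta$ minimizes
$$\frac1{2N}\|\mathbf Y-\mathbf X\beta\|_{\mathbb H}^2+\lambda_0\sum_i\|\beta_i\|_{\mathbb H},\qquad\lambda_0=\kappa\sqrt{\log I/N},$$
where $\kappa>8\sigma$ is a constant. Fix $\gamma\ge1$ and put $w_i=\|\tilde\beta_i\|_{\mathbb H}^{-\gamma}$. For $\lambda_H>0$ and $\lambda_K\ge0$, the AFSSEN estimate $\hat\beta$ minimizes
$$\frac1{2N}\|\mathbf Y-\mathbf X\beta\|_{\mathbb H}^2+\frac{\lambda_K}2\sum_iJ(\beta_i)+\lambda_H\sum_iw_i\|\beta_i\|_{\mathbb H}\tag{1}$$
over $\mathbb H^I$, with $0\cdot\infty=0$. The estimate of MR is the case $\gamma=1$. Both target functions are convex, lower semicontinuous and coercive, and any measurable choice of minimizers may be used. The *oracle estimate* $\beta^o$ minimizes (1) with $\lambda_H=0$ over vectors supported on $\mathcal S$.

The framework also covers a bounded $L:\mathbb K\to\mathbb K$ that does not share the eigenfunctions of $K$, provided $\|x\|_{\mathbb H}^2+\|Lx\|_{\mathbb K}^2$ is equivalent to $\|x\|_{\mathbb K}^2$. This is the case for spline penalties. Under the new norm the embedding in $\mathbb H$ is still Hilbert–Schmidt, so it is the Cameron–Martin norm of a trace class operator with eigenvalues $\theta_j'$. In the eigenbasis of that operator, the penalty has the form above with $\eta_j^2=1-\theta_j'$.

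## 3 Theoretical Properties

We write $x_N\ll y_N$ for $x_N/y_N\to0$. Fix sequences $I,I_0,b_N,d_N$ with
$$2\le I_0<I,\qquad I\to\infty,\qquad I_0\log I\ll N,\qquad 0<b_N\le\sqrt{\theta_1}\,d_N,$$
and put $r_N=\sqrt{I_0\log I/N}$. The last inequality is automatic when $b_N=\min_{\mathcal S}\|\beta_i^\star\|_{\mathbb H}$ and $d_N=\max_{\mathcal S}\|\beta^\star_i\|_{\mathbb K}$, as in MR.

**Proposition 1.** *For fixed $K$, Assumptions 2 and 4 of MR, under which part 3 of their Theorem 1 is stated, cannot both hold.*

*Proof.* Those assumptions include
$$\lambda_K\ll\frac{b_N^2}{I_0d_N^2},\qquad\frac{I_0\sqrt{\log I}\,d_N}{\sqrt N}\ll\frac{\lambda_H}{\sqrt{\lambda_K}},\qquad\frac{\lambda_H}{\lambda_K}\ll\frac{b_N}{\sqrt{NI_0}}.$$
The first and third give $\lambda_H/\sqrt{\lambda_K}\ll b_N^2/(I_0d_N\sqrt N)$. The second then gives $I_0^2\sqrt{\log I}\ll b_N^2/d_N^2\le\theta_1$, which is impossible. ∎

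We separate the class of models from the conditions on the rates.

**Assumption 2.** There are a constant $\tau\ge1$ and integers $q_N\gg I_0$ such that the following hold for all large $N$.

1. **Coefficients.** For $i\in\mathcal S$, $\|\beta_i^\star\|_{\mathbb H}\ge b_N/\tau$ and $\|\beta_i^\star\|_{\mathbb K}\le\tau d_N$.
2. **Design Matrix.** Every principal submatrix of $\hat\Sigma$ of order at most $q_N$ has its eigenvalues in $[1/\tau,\tau]$.

The second item is the sparse Riesz condition of Zhang and Huang (2008). We call a sequence of models *admissible* if it satisfies Assumptions 1 and 2 for some $\tau$ and $q_N$.

The bias caused by smoothing is measured by
$$\omega(t)=\max_j\sqrt{\theta_j}\,\min(1,ta_j)\le\|L\|_{op}\sqrt t .$$

**Assumption 3.** The signal and the deterministic tuning sequences satisfy the following.

1. **Minimum Signal.** $b_N^\gamma\gg\sqrt{I_0}\,r_N^\gamma$.
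2. **Smoothing Tuning Parameter.** $d_N\,\omega(\sqrt{I_0}\,\lambda_K)\ll b_N$.
3. **Sparsity Tuning Parameter.**
$$r_N^\gamma\Big\{N^{-1/2}+\sqrt{I_0}\,d_N\,\omega(\lambda_K)\Big\}\ll\lambda_H\ll\frac{b_N^{1+\gamma}}{\sqrt{I_0}}.\tag{2}$$

The first condition keeps shrinkage bias from bringing a null predictor into the model. The lower bound in (2) does the same for noise and for smoothing bias. The second condition and the upper bound in (2) keep the two biases from cancelling a significant coefficient.

For the distance to the oracle, define
$$M_\psi=\sup_j\frac{\sqrt{\psi_j}\,\min(b_N,d_N\sqrt{\theta_j})}{(1+\lambda_Ka_j)^2},\qquad V_\psi(\lambda_K)=\sum_j\frac{\psi_j\sigma_j^2}{(1+\lambda_Ka_j)^4},$$
$$\Gamma_\psi=\frac{\lambda_H\sqrt{I_0}}{b_N^{1+\gamma}}\Big(M_\psi+\sqrt{V_\psi(\lambda_K)/N}\Big)\in[0,\infty].$$
Here $M_\psi$ and $V_\psi$ measure the roughness that remains in the signal and in the noise after the smoother has been applied twice.

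We say that AFSSEN *has the correct support* if $P(\operatorname{supp}\hat\beta=\mathcal S)\to1$ for every admissible sequence. It has the *$\psi$-oracle property* if, in addition, $\|\hat\beta-\beta^o\|_\psi=o_P(N^{-1/2})$ for every admissible sequence.

**Theorem 1.**

1. *AFSSEN has the correct support if and only if Assumption 3 holds.*

*Suppose now that Assumption 3 holds.*

2. *For every $\psi$ and every admissible sequence,*
$$\|\hat\beta-\beta^o\|_\psi=O_P(\Gamma_\psi).$$
*For any $\delta_N>0$, this distance is $o_P(\delta_N)$ for every admissible sequence if and only if $\Gamma_\psi\ll\delta_N$.*
3. *The $\mathbb H$-oracle property holds if and only if $\lambda_H\ll b_N^\gamma/\sqrt{NI_0}$.*
4. *The $\mathbb K$-oracle property holds if*
$$\lambda_H\ll\frac{b_N^{1+\gamma}}{\sqrt{I_0\,\{Nd_N^2+V_{\mathbb K}(\lambda_K)\}}}.\tag{3}$$
*If $\inf_j\theta_{j+1}/\theta_j>0$, then (3) is also necessary.*

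Every model used to prove necessity satisfies the irrepresentable condition of MR, so adding that condition would not change the theorem. For $\gamma=1$ these models all have Gaussian errors with covariance $C$.

The sufficiency statements need much less from the design, at the price of one logarithmic factor.

**Theorem 2.** *Allow any $1\le I_0<I$. Suppose that Assumption 1 and the first item of Assumption 2 hold, and that $\hat\Sigma_{\mathcal{SS}}$ has its eigenvalues in $[1/\tau,\tau]$. Let the weights come from any estimate with $\max_i\|\tilde\beta_i-\beta_i^\star\|_{\mathbb H}=O_P(r_N)$. Then all sufficiency statements of Theorem 1 hold for this sequence of models, once $N^{-1/2}$ in (2) is replaced by $\sqrt{\log I/N}$.*

This bound on $\tilde\beta$ is the one that MR import from Barber et al. (2017). For $\gamma=1$, the inequality $\omega(t)\le\|L\|_{op}\sqrt t$ shows that their rate conditions imply those of Theorem 2. Thus Theorem 2 contains the first two parts of their theorem and drops the irrepresentable condition. It also enlarges their smoothing range from $\lambda_K\ll b_N^2/(I_0d_N^2)$ to at least $\lambda_K\ll b_N^2/(\sqrt{I_0}\,d_N^2)$.

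## 4 Implementation

The exponent $\gamma$ enters only through the weights, so the coordinate descent algorithm of MR applies unchanged. In practice both tuning parameters are chosen from the data. The next result covers cross-validation, or any other rule, over a suitable range.

**Proposition 2.** *Suppose Assumption 3 holds at the four corners of a deterministic rectangle $[\lambda_H^-,\lambda_H^+]\times[\lambda_K^-,\lambda_K^+]$. For every admissible sequence, with probability tending to one, all fits in the rectangle have support $\mathcal S$. Moreover,*
$$\sup_{\lambda_H,\lambda_K}\|\hat\beta(\lambda_H,\lambda_K)-\beta^o(\lambda_K)\|_\psi=O_P\big(\Gamma_\psi(\lambda_H^+,\lambda_K^-)\big),$$
*where the supremum is over the rectangle.*

## 5 Two Settings

In this section we assume that $\inf_j\theta_{j+1}/\theta_j>0$ and $\liminf_j\eta_j>0$. This includes Sobolev kernels with the usual penalties. A property is *attainable* if some deterministic tuning sequences yield it.

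### 5.1 Weak Signal Setting

**Corollary 1.**

1. *The $\mathbb H$-oracle property is attainable if and only if $b_N^\gamma\gg\sqrt{I_0}\,r_N^\gamma$.*
2. *Suppose $V_{\mathbb K}(t)\asymp t^{-\alpha}$ on $(0,1]$, with $0\le\alpha<1$. The $\mathbb K$-oracle property is attainable if and only if*
$$b_N^{1+\gamma}\gg\sqrt{I_0}\,r_N^\gamma\Big\{d_N+N^{-1/2}(NI_0d_N^2)^{\alpha/2}\Big\}.$$
3. *If $I_0$ is bounded then, for every $C$, the $\mathbb K$-oracle property is attainable if and only if $b_N^{1+\gamma}\gg r_N^\gamma d_N$.*

*In each case one may take $\lambda_K=1/(NI_0d_N^2)$.*

The exponent $\alpha$ describes the roughness of the errors. It is zero when $\sum_j\sigma_j^2/\theta_j<\infty$. If $L$ is the identity, $\theta_j\asymp j^{-\nu}$ and $\sigma_j^2\asymp j^{-\nu'}$ with $1<\nu'<\nu+1$, then $\alpha=1-(\nu'-1)/\nu$.

For $\gamma=1$, part 1 reads $b_N\gg I_0\sqrt{\log I/N}$. The conditions of MR for the same conclusion force $b_N\gg I_0\log I/\sqrt N$. For bounded $I_0$ and $d_N\asymp1$, part 3 reads
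$$b_N\gg(\log I/N)^{\gamma/(2+2\gamma)}.$$
The original weights therefore have a fourth-root threshold in $\mathbb K$, and a larger $\gamma$ moves it toward the square root.

### 5.2 Fixed Signal Setting

With strong signals one can go beyond $\mathbb K$. Let $\psi_j=\theta_j^{-p}$. For a periodic Sobolev kernel of order $m$, this gives the Sobolev norm of order $pm$.

**Corollary 2.** *Let $I_0$ be bounded, $b_N\asymp d_N\asymp1$, $\log I=N^{o(1)}$ and $1\le p\le4$. If $\gamma=1$, the $\psi$-oracle property is attainable if and only if $p<2$. If $\gamma>1$, it is attainable for every such $p$.*

## 6 Conclusion

We have characterized support recovery for AFSSEN and found its worst-case distance to the oracle in every diagonal norm. The Cameron–Martin oracle property holds on an explicit tuning region. It can require a much stronger signal than the oracle property in $\mathbb H$, because of roughness in the coefficients and in the errors.

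The lower bounds concern the estimate (1) with FSL weights, and they do not apply to all procedures. For instance, refitting on the selected set reproduces $\beta^o$ whenever the support is correct, and folded concave penalties can return the oracle exactly in scalar regression (Fan et al., 2014). Theorem 1 shows precisely when such a refit is asymptotically unnecessary.

## Supplementary Material

We abbreviate
$$s=I_0,\quad b=b_N,\quad d=d_N,\quad r=r_N,\quad\mu=\lambda_H,\quad\lambda=\lambda_K,\quad t_j=\lambda a_j,$$
$$\Sigma=\hat\Sigma,\qquad\Sigma_1=\Sigma_{\mathcal{SS}},\qquad z=N^{-1}\mathbf X^\top\epsilon.$$
An unmarked norm is the $\mathbb H$ norm for functions and the operator norm for matrices, and $|\cdot|$ is the Euclidean norm. For a vector $x$ of functions, $x[j]$ is the vector of their $j$th coefficients, $\|x\|_1=\sum_i\|x_i\|$, and $\|x\|_\Sigma=N^{-1/2}\|\mathbf Xx\|$. Matrices act on each $x[j]$ separately, so matrix inequalities carry over to vectors of functions.

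"With high probability" means with probability tending to one. Constants in $\lesssim$ do not depend on $N$, and $N$ is taken large throughout. We will use $\omega(\lambda)\le\omega(\sqrt s\lambda)\le\sqrt s\,\omega(\lambda)$.

Let $\|W\|_O=\inf\{t>0:\mathrm E\exp(W^2/t^2)\le2\}$ be the Orlicz norm of a real random variable. Recall that $\mathrm EW^2\le\|W\|_O^2$, and that the maximum of $I$ variables of norm at most $t$ is $O_P(t\sqrt{\log I})$.

**Lemma 1.** *For $u\in\mathbb R^I$, the variable $\|u^\top z\|$ has Orlicz norm at most $2\sigma\sqrt{u^\top\Sigma u/N}$. Also $\mathrm Ez_i[j]^2\le\sigma_j^2/N$, and the event $\mathcal E=\{\max_i\|z_i\|\le\lambda_0/4\}$ holds with high probability.*

*Proof.* By independence, $Z=u^\top z$ is $C'$-subgaussian with $C'=(u^\top\Sigma u/N)C$. Expanding the moment generating function at zero gives the second moment bound.

For the Orlicz bound we linearize as in Hsu et al. (2012). Assume $C'\ne0$ and put $t=1/(4\operatorname{tr}C')$. Let $Z_n$ be the projection of $Z$ on the span of $v_1,\dots,v_n$, and let $g$ be an independent standard Gaussian vector in that span. Then
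$$\mathrm Ee^{t\|Z_n\|^2}=\mathrm Ee^{\sqrt{2t}\langle g,Z\rangle}\le\mathrm Ee^{t\langle g,C'g\rangle}\le(1-2t\operatorname{tr}C')^{-1/2}=\sqrt2 .$$
Let $n\to\infty$. Finally, Markov's inequality and a union bound give $P(\mathcal E^c)\le\sqrt2\,I^{1-\kappa^2/(64\sigma^2)}\to0$. ∎

**Lemma 2.** *For an admissible sequence, let $\beta^0$ be any deterministic FSL solution for the noiseless data $\mathbf X\beta^\star$. Then*
$$\|\beta^0-\beta^\star\|\lesssim r,\qquad\|\tilde\beta-\beta^0\|=O_P(\sqrt{s/N})=o_P(r).$$

*Proof.* We begin with a standard blocking argument; see Bickel et al. (2009). Order the coordinates of $x\in\mathbb H^I$ by decreasing norm and split them into blocks $T_1,T_2,\dots$ of size $q_N$. Then $\sum_{k\ge2}\|x_{T_k}\|\le\|x\|_1/\sqrt{q_N}$. Applying Assumption 2 to each block gives
$$\|x\|\le\sqrt\tau\|x\|_\Sigma+(1+\tau)\|x\|_1/\sqrt{q_N}.$$
Since $q_N\gg s$,
$$\|x\|_1\le16\tau\sqrt s\,\|x\|\quad\Longrightarrow\quad\|x\|\le2\sqrt\tau\,\|x\|_\Sigma.\tag{4}$$

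Put $h=\beta^0-\beta^\star$. Comparing the noiseless target function at $\beta^0$ and $\beta^\star$ gives
$$\tfrac12\|h\|_\Sigma^2+\lambda_0\|h_{\mathcal S^c}\|_1\le\lambda_0\|h_{\mathcal S}\|_1\le\lambda_0\sqrt s\|h\|.$$
Hence (4) applies. It yields $\|h\|_\Sigma\le4\lambda_0\sqrt{\tau s}$ and $\|h\|\le8\tau\kappa r$.

The optimality conditions of the two problems are
$$-\Sigma h=\lambda_0u^0,\qquad z-\Sigma(\tilde\beta-\beta^\star)=\lambda_0\tilde u,$$
where $u^0$ and $\tilde u$ are subgradients of $\|\cdot\|_1$ at $\beta^0$ and $\tilde\beta$. Consider the deterministic set $T=\{k:\|u_k^0\|>1/2\}$. Any $T'\subseteq T$ with $|T'|\le q_N$ satisfies
$$|T'|\lambda_0^2/4\le\|(\Sigma h)_{T'}\|^2\le\tau\|h\|_\Sigma^2\le16\tau^2s\lambda_0^2.$$
As $q_N\gg s$, it follows that $|T|\le64\tau^2s$.

Put $\Delta=\tilde\beta-\beta^0$. Subtracting the optimality conditions gives
$$\|\Delta\|_\Sigma^2+\lambda_0\sum_k\langle\tilde u_k-u_k^0,\Delta_k\rangle=\langle z,\Delta\rangle.$$
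Every summand is nonnegative. For $k\notin T$ we have $\beta_k^0=0$, so the summand is at least $\|\Delta_k\|/2$. Thus, on $\mathcal E$,
$$\|\Delta\|_\Sigma^2+\frac{\lambda_0}4\|\Delta_{T^c}\|_1\le\langle z_T,\Delta_T\rangle\le\min\Big\{\frac{\lambda_0}4\|\Delta_T\|_1,\ \|z_T\|\|\Delta\|\Big\}.$$
The first bound gives $\|\Delta\|_1\le2\|\Delta_T\|_1\le16\tau\sqrt s\|\Delta\|$. The second bound and (4) then give $\|\Delta\|\le4\tau\|z_T\|$. Since $\mathrm E\|z_T\|^2\le|T|\sigma^2/N$, the proof is complete. ∎

**Lemma 3.** *Suppose the weights are finite on a set $T$. Let $\bar\beta$ minimize (1) among vectors vanishing off $T$, and put $g=z+\Sigma(\beta^\star-\bar\beta)$. Then*
$$g_i[j]=t_j\bar\beta_i[j]+\mu w_iu_i[j],\qquad i\in T,\ j\ge1,\tag{5}$$
*where $\|u_i\|\le1$, and $u_i=\bar\beta_i/\|\bar\beta_i\|$ if $\bar\beta_i\ne0$. If $\|g_k\|<\mu w_k$ for all $k\notin T$, then every minimizer of (1) vanishes off $T$.*

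*Proof.* On the restricted space, all terms of (1) except the smoothing penalty are finite and continuous. The subdifferential of the sum is therefore the sum of the subdifferentials (Bauschke and Combettes, 2011, Chapter 16). Testing in the directions $\pm v_j$ shows that any subgradient of $\lambda J/2$ at $x$ has coefficients $t_jx[j]$. This proves (5).

By convexity, the value of (1) at any $\beta$ exceeds its value at $\bar\beta$ by at least $\sum_{k\notin T}(\mu w_k-\|g_k\|)\|\beta_k\|$. This proves the last claim. ∎

Define $G$ on $\mathbb H^{\mathcal S}$ by $(Gx)[j]=(\Sigma_1+t_j)^{-1}x[j]$. For every nonnegative diagonal matrix $D$,
$$\|(\Sigma_1+D+t_j)^{-1}\|\le\tau/(1+t_j).\tag{6}$$
Also, each row $\Sigma_{k\mathcal S}=N^{-1}\mathbf X_k^\top\mathbf X_{\mathcal S}$ has Euclidean norm at most $\sqrt\tau$.

**Lemma 4.** *There are random variables $\Xi_k$, not depending on $\lambda$, with $\max_k\|\Xi_k\|_O\lesssim N^{-1/2}$ and*
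$$\|z_k-\Sigma_{k\mathcal S}Gz_{\mathcal S}\|\le\Xi_k\qquad\text{for all }\lambda\ge0.$$

*Proof.* Let $F=\mathrm{Id}-\Sigma_1/\tau$, so that $\|F\|\le1-\tau^{-2}$. For $t\ge0$,
$$(\Sigma_1+t)^{-1}=\sum_{l\ge0}\frac{\tau^l}{(\tau+t)^{l+1}}F^l,$$
and each scalar factor is at most one. We may therefore take
$$\Xi_k=\|z_k\|+\sum_{l\ge0}\|\Sigma_{k\mathcal S}F^lz_{\mathcal S}\|.$$
By Lemma 1, the $l$th term has Orlicz norm at most $2\sigma\tau(1-\tau^{-2})^l/\sqrt N$. Summing these bounds proves the claim. ∎

### Proof of Theorem 1

#### Part 1, sufficiency

**Step 1: the restricted fit.** The minimum signal condition gives $r\ll b$. By Lemma 2, with high probability,
$$w_i\le(2/\|\beta_i^\star\|)^\gamma\lesssim b^{-\gamma}\qquad\text{for all }i\in\mathcal S.$$
Let $\bar\beta$ be the restricted minimizer for $T=\mathcal S$, which is unique by strong convexity. Put $W=\operatorname{diag}(w_i)_{i\in\mathcal S}$. Solving (5) gives, on $\mathcal S$,
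$$\bar\beta=\beta^\star-B+Gz_{\mathcal S}-\mu GWu,\qquad B[j]=t_j(\Sigma_1+t_j)^{-1}\beta^\star[j].\tag{7}$$
By (6), $|B[j]|\le\tau\min(1,t_j)|\beta^\star[j]|$. Since $\|\beta^\star\|_{\mathbb K}\le\tau\sqrt s\,d$, we obtain
$$\|B\|\lesssim\sqrt s\,d\,\omega(\lambda),\qquad\|Gz_{\mathcal S}\|\le\tau\|z_{\mathcal S}\|=O_P(r),\qquad\|\mu GWu\|\lesssim\mu\sqrt s\,b^{-\gamma}.\tag{8}$$
The last two bounds are $o_P(b)$ and $o(b)$.

**Step 2: no significant predictor is lost.** The bias $B$ need not be small compared with $b$, so we look only at the frequencies that are lightly smoothed. Let $\Pi$ project on the closed span of those $v_j$ for which $\sqrt s\,t_j\le1$. For these $j$ we have $\sqrt{s\theta_j}\,t_j\le\omega(\sqrt s\lambda)$. For the remaining $j$ we have $\sqrt{\theta_j}\le\omega(\sqrt s\lambda)$. Therefore
$$\|\Pi B\|\le\tau^2d\,\omega(\sqrt s\lambda),\qquad\|\beta_i^\star-\Pi\beta_i^\star\|\le\tau d\,\omega(\sqrt s\lambda).$$
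Both bounds are $o(b)$. By (7) and (8), with high probability,
$$\|\bar\beta_i\|\ge\|\Pi\bar\beta_i\|\ge\|\beta_i^\star\|/2\qquad\text{for all }i\in\mathcal S.\tag{9}$$

**Step 3: no null predictor enters.** For $k\notin\mathcal S$, (7), (8) and Lemma 4 give
$$\|g_k\|\lesssim\Xi_k+\sqrt s\,d\,\omega(\lambda)+\mu\sqrt s\,b^{-\gamma}.$$
Because $\beta^0$ is deterministic, Lemmas 2 and 4 also give
$$\max_{k\notin\mathcal S}\|\tilde\beta_k\|\Xi_k\le\Big(\sum_{k\notin\mathcal S}\|\beta_k^0\|^2\Xi_k^2\Big)^{1/2}+\|\tilde\beta-\beta^0\|\max_k\Xi_k=O_P(r/\sqrt N).\tag{10}$$
Since $\gamma\ge1$ and $\max_{k\notin\mathcal S}\|\tilde\beta_k\|=O_P(r)$, it follows that
$$\max_{k\notin\mathcal S}\frac{\|g_k\|}{\mu w_k}=O_P\Big(\frac{r^\gamma\{N^{-1/2}+\sqrt s\,d\,\omega(\lambda)\}}\mu+\frac{\sqrt s\,r^\gamma}{b^\gamma}\Big)=o_P(1).$$
By Lemma 3, $\hat\beta=\bar\beta$ with high probability. By (9), its support is $\mathcal S$.

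#### Part 1, necessity

We use one family of designs. Let $m\in\{s-1,s\}$ and $0\le\rho\le4/5$. Take $m$ orthogonal columns, called *spokes* and labelled $1,\dots,m$. Add a column labelled $0$, the *hub*, with $\Sigma_{0i}=\rho/\sqrt m$ for every spoke. This block of $\Sigma$ has its eigenvalues in $[1-\rho,1+\rho]$.

The remaining columns are placed in the orthogonal complement of these $m+1$ columns. We use the following consequence of Baraniuk et al. (2008, Section 5). There is an absolute constant $c_0>0$ such that, whenever $q\log I\le c_0n$, there are $I$ unit vectors in $\mathbb R^n$ whose Gram submatrices of order at most $q$ all have eigenvalues in $[1/2,3/2]$. Since $s\log I\ll N$, the design can be completed so that Assumption 2 holds.

Both target functions split between the hub block and the other columns, and both are strongly convex on the hub block. Errors are Gaussian with covariance $C$ unless stated otherwise.

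Suppose that AFSSEN has the correct support. Below, $A\ge1$ is an arbitrary constant.

**Step 1: $\lambda_0\ll b$.** Take $m=s$, $\rho=0$, and $\beta_i^\star=(b/A)v_1$ on the spokes. If $b/A\le\lambda_0/2$, then on $\mathcal E$ the FSL sets every spoke to zero, and so does AFSSEN. Hence $b/A>\lambda_0/2$ for all large $N$. As $A$ is arbitrary, $\lambda_0\ll b$.

**Step 2: a null hub.** Take $m=s$ and $\rho=4/5$. Give all spokes the same coefficient $f$, with $\|f\|\ge b/A$ and $\|f\|_{\mathbb K}\lesssim d$. Substitution in the optimality conditions, using Step 1, shows that the noiseless FSL solution on this block is
$$\beta_0^0=\lambda_0\frac{\rho\sqrt s-1}{1-\rho^2}\frac f{\|f\|},\qquad\beta_i^0=f-\lambda_0\frac{1-\rho/\sqrt s}{1-\rho^2}\frac f{\|f\|}.$$
Since $s\ge2$, we have $\|\beta_0^0\|\ge\kappa r/4$. By Lemma 2, $\|\tilde\beta_0\|=O_P(r)$, and $\|\tilde\beta_0\|\ge\kappa r/5$ with high probability. The FSL conditions for the spokes give
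$$\max_{1\le i\le s}\|\tilde\beta_i-f\|\le\lambda_0+\max_i\|z_i\|+\|\tilde\beta_0\|/\sqrt s=O_P(\lambda_0)=o_P(b).$$

With high probability AFSSEN keeps the spokes and drops the hub. Apply (5) to the block, and put $c_1=(5/\kappa)^\gamma$. Then, with high probability,
$$\|g_0\|\le\mu w_0\le c_1\mu r^{-\gamma},\qquad(2\|f\|)^{-\gamma}\le w_i\le(2/\|f\|)^\gamma\quad(1\le i\le s).\tag{11}$$
Write $y_i=f+z_i$ and $D_i=\mu w_i/\|\hat\beta_i\|$. On the same event,
$$\hat\beta_i[j]=\frac{y_i[j]}{1+t_j+D_i},\qquad g_i=y_i-\hat\beta_i,\qquad g_0=\zeta+\frac\rho{\sqrt s}\sum_{i=1}^sg_i.\tag{12}$$
Here $\zeta=z_0-\rho s^{-1/2}\sum_{i=1}^sz_i$ is centered Gaussian with covariance $(1-\rho^2)C/N$, and it is independent of $z_1,\dots,z_s$.

**Step 3: the minimum signal.** In Step 2 take $f=(b/A)v_1$. On $\mathcal E$ we have $y_i[1]\ge b/(2A)$ and $\|y_i\|\le2b/A$. By (12),
$$g_i[1]\ge\frac b{2A}\frac{D_i}{1+D_i},\qquad\mu w_i=D_i\|\hat\beta_i\|\le\frac{2b}A\frac{D_i}{1+D_i}.$$
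Thus $g_i[1]\ge\mu w_i/4$. The event $\zeta[1]\ge0$ has probability at least $1/2$, so it meets the high probability events above. On the intersection, (11) and (12) give
$$\tfrac15\sqrt s\,\mu\,(2b/A)^{-\gamma}\le c_1\mu r^{-\gamma}.$$
As $A$ is arbitrary, $\sqrt s\,r^\gamma\ll b^\gamma$.

**Step 4: the lower bound in (2).** Let $j$ attain the maximum in $\omega(\lambda)$. In Step 2 take $f=bv_1+Ad\sqrt{\theta_j}\,v_j$. Let $R$ be the operator that multiplies the $l$th coefficient by $(1+t_l)^{-1}$. By (5),
$$g_i=(\mathrm{Id}-R)y_i+\mu w_iRu_i.$$
Hence $g_0$ differs from the Gaussian element
$$U=\zeta+\frac\rho{\sqrt s}\sum_{i=1}^s(\mathrm{Id}-R)y_i$$
by at most $\mu\sqrt s(2/b)^\gamma$. By Step 3 this is $o(\mu r^{-\gamma})$. So (11) gives $\|U\|\le2c_1\mu r^{-\gamma}$ with high probability.

With probability at least $1/2$,
$$U[j]\ge\mathrm EU[j]\ge\tfrac25A\sqrt s\,d\,\omega(\lambda).$$
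Next fix $k$ with $\sigma_k>0$. The Gaussian variable $U[k]$ has variance at least $9\sigma_k^2/(25N)$, so $P(|U[k]|\ge A/\sqrt N)$ is bounded away from zero. It follows that, for all large $N$,
$$A\max\Big\{\tfrac25\sqrt s\,d\,\omega(\lambda),\ N^{-1/2}\Big\}\le2c_1\mu r^{-\gamma}.$$
As $A$ is arbitrary, the lower bound in (2) holds.

**Step 5: the two remaining conditions.** Suppose one of them fails. Then for some $c\in(0,1]$, along a subsequence, either

- (i) $\sqrt s\,\mu b^{-\gamma}\ge cb$, or
- (ii) $d\,\omega(\sqrt s\lambda)\ge cb$.

In case (i) put $j=1$ and $x=b$. In case (ii) let $j$ attain $\omega(\sqrt s\lambda)$ and put $x=d\sqrt{\theta_j}$. In both cases,
$$cb\le x\le d\sqrt{\theta_j},\qquad\sqrt s\,\max\big\{x\min(1,t_j),\ \min(x,\mu x^{-\gamma})\big\}\ge cb.\tag{13}$$

We construct a significant hub that is cancelled by bias. Take $m=s-1$. Give the spokes the coefficient $xv_j$, and give the hub the coefficient $-x_0v_j$, where $x_0=cb/8$. These coefficients are admissible. For $\rho\in[0,1/2]$ define
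$$x_\rho=x-\frac{\rho x_0}{\sqrt m}>0,\qquad\pi_\rho=\frac{(x_\rho-\mu x^{-\gamma})_+}{1+t_j},\qquad\varphi(\rho)=-x_0+\rho\sqrt m\,(x-\pi_\rho).$$
By (13), $x-\pi_\rho\ge cb/(2\sqrt s)$. Since $m\ge s/2$, we get $\varphi(0)<0<\varphi(1/2)$. Choose $\rho$ with $\varphi(\rho)=0$.

Let $\bar\beta$ be the fit on this block with the hub forced to zero. Its $i$th coordinate minimizes
$$\tfrac12\|h-x_\rho v_j-z_i\|^2+\tfrac\lambda2J(h)+\mu w_i\|h\|.$$
If $z_i$ is replaced by $0$ and $w_i$ by $x^{-\gamma}$, the minimizer becomes $\pi_\rho v_j$. The two functions are 1-strongly convex, so their minimizers differ by at most the Lipschitz constant of their difference:
$$\|\bar\beta_i-\pi_\rho v_j\|\le\|z_i\|+\mu|w_i-x^{-\gamma}|.$$
By Lemma 2, Step 3 and the mean value theorem,
$$\Big(\sum_{i=1}^m|w_i-x^{-\gamma}|^2\Big)^{1/2}=O_P(rb^{-1-\gamma})=o_P(b^{-\gamma}).$$
Now $g_0=z_0-x_0v_j+\rho m^{-1/2}\sum_{i=1}^m(xv_j-\bar\beta_i)$. Since $\varphi(\rho)=0$, we conclude that
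$$\|g_0\|\le2\|z_{\mathcal S}\|+o_P(\mu b^{-\gamma}).$$

If $\gamma>1$, take the errors in this step to be zero, which Assumption 1 permits. If $\gamma=1$, keep them Gaussian and note that $\|z_{\mathcal S}\|=O_P(r)$ and $r\ll\mu/b$. In case (i) the last relation follows from $\mu/b\ge cb/\sqrt s$ and Step 3. In case (ii) it follows from Step 4, since $\mu\gg r\sqrt s\,d\,\omega(\lambda)\ge crb$.

In all cases $\|g_0\|=o_P(\mu b^{-\gamma})$. On the other hand, Lemma 2 gives $w_0\ge b^{-\gamma}$ with high probability. By Lemma 3, applied to the block, AFSSEN drops the significant hub with high probability along the subsequence. This contradiction completes part 1.

#### Part 2

**Step 1: upper bound.** Work on the event where $\hat\beta=\bar\beta$ and the bounds of the sufficiency proof hold. Let $D$ be diagonal with entries
$$D_i=\mu w_i/\|\hat\beta_i\|\lesssim\mu\|\beta_i^\star\|^{-1-\gamma}.$$
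In particular, $\|D\|\lesssim\mu b^{-1-\gamma}\to0$. By (5),
$$(\Sigma_1+D+t_j)\hat\beta[j]=\Sigma_1\beta^\star[j]+z_{\mathcal S}[j]=(\Sigma_1+t_j)\beta^o[j].$$
This gives the identity
$$\hat\beta[j]-\beta^o[j]=-(\Sigma_1+D+t_j)^{-1}D\,\beta^o[j].\tag{14}$$
Moreover,
$$\beta^o[j]=\frac{\beta^\star[j]}{1+t_j}+\frac{t_j}{1+t_j}(\Sigma_1-\mathrm{Id})(\Sigma_1+t_j)^{-1}\beta^\star[j]+(\Sigma_1+t_j)^{-1}z_{\mathcal S}[j].$$
Using (6) in both formulas, we obtain
$$|\hat\beta[j]-\beta^o[j]|\lesssim\frac{|D\beta^\star[j]|+\|D\|\min(1,t_j)|\beta^\star[j]|+\|D\|\,|z_{\mathcal S}[j]|}{(1+t_j)^2}.\tag{15}$$

We square, multiply by $\psi_j$ and sum over $j$. Put $e_j=\min(b,d\sqrt{\theta_j})$, so that $\psi_j(1+t_j)^{-4}\le M_\psi^2/e_j^2$. The first term of (15) contributes at most
$$M_\psi^2\sum_{i\in\mathcal S}D_i^2\Big(\frac{\|\beta_i^\star\|^2}{b^2}+\frac{\|\beta_i^\star\|_{\mathbb K}^2}{d^2}\Big)\lesssim M_\psi^2\,s\,\mu^2b^{-2-2\gamma}.$$
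For the second term, $d\,\omega(\lambda)\le b$ implies $d\sqrt{\theta_j}\min(1,t_j)\le e_j$. Its contribution is therefore at most
$$M_\psi^2\|D\|^2\|\beta^\star\|_{\mathbb K}^2/d^2\lesssim M_\psi^2\,s\,\mu^2b^{-2-2\gamma}.$$
The third term contributes $\|D\|^2$ times
$$\sum_j\psi_j(1+t_j)^{-4}|z_{\mathcal S}[j]|^2.\tag{16}$$
By Lemma 1, the expectation of (16) is at most $sV_\psi(\lambda)/N$. Hence $\|\hat\beta-\beta^o\|_\psi=O_P(\Gamma_\psi)$.

**Step 2: lower bound.** Use the hub design with $m=s$, $\rho=0$ and Gaussian errors. Give every spoke the coefficient $f=bv_1+e_kv_k$, where $k=k_N$ is chosen below. Since $b\le\|f\|\le2b$ and $\|f\|_{\mathbb K}\le2d$, this is admissible for every choice of $k_N$.

Put $y_i=f+z_i$. With high probability the support is correct, and both $\|\tilde\beta_i\|$ and $\|\hat\beta_i\|$ are at most $\|y_i\|\le3b$. Hence, with high probability, $\mu(3b)^{-1-\gamma}\le D_i\le1$ for all spokes. Identity (14) then gives
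$$|\hat\beta_i[j]-\beta_i^o[j]|=\frac{D_i|y_i[j]|}{(1+t_j)(1+t_j+D_i)}\ge\frac{\mu\,|y_i[j]|}{2(3b)^{1+\gamma}(1+t_j)^2}.$$
So $\|\hat\beta-\beta^o\|_\psi^2\gtrsim Q$ with high probability, where, for any finite $k'$,
$$Q=\mu^2b^{-2-2\gamma}\sum_{i=1}^s\sum_{j\le k'}\frac{\psi_j\,y_i[j]^2}{(1+t_j)^4}.$$

We have $\mathrm Ey_i[j]^2=f[j]^2+\sigma_j^2/N$ and $f[k]\ge e_k$. The supremum of $\mathrm EQ$ over $k$ and $k'$ is therefore at least $\Gamma_\psi^2/2$. Choose $k$ and $k'$ so that $\mathrm EQ\ge\min(\Gamma_\psi,\delta_N)^2/4$.

Every Gaussian variable $Z$, centered or not, satisfies $\mathrm EZ^4\le3(\mathrm EZ^2)^2$. By Minkowski's inequality, $\mathrm EQ^2\le3(\mathrm EQ)^2$. The Paley–Zygmund inequality gives $P(Q\ge\mathrm EQ/2)\ge1/12$. Thus the distance is at least a constant times $\min(\Gamma_\psi,\delta_N)$ with probability at least $1/12-o(1)$. It can be $o_P(\delta_N)$ only if $\Gamma_\psi\ll\delta_N$.

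#### Part 3

We have $V_{\mathbb H}\le\sigma^2$ and $b(1+t_1)^{-2}\le M_{\mathbb H}\le b$. Also $b\min(1,t_1)\le d\,\omega(\lambda)\ll b$, so $t_1\to0$. Since $b\gg N^{-1/2}$, it follows that $\Gamma_{\mathbb H}\asymp\mu\sqrt s\,b^{-\gamma}$. Apply part 2 with $\delta_N=N^{-1/2}$.

#### Part 4

Always $M_{\mathbb K}\le d$, so (3) is sufficient by part 2. Now suppose $\theta_{l+1}\ge c\theta_l$ for all $l$. Let $j$ be the first index with $d\sqrt{\theta_j}\le b$. Then $d\sqrt{\theta_j}\ge\sqrt c\,b$, so $d\,\omega(\lambda)\ll b$ forces $t_j\to0$. Hence $M_{\mathbb K}\ge d(1+t_j)^{-2}\gtrsim d$. By part 2, (3) is necessary. ∎

### Proof of Theorem 2

Apart from the eigenvalue bounds on $\Sigma_1$, the sufficiency arguments use the design only through Lemma 2. That lemma enters in two places. The first is the bound $\max_i\|\tilde\beta_i-\beta_i^\star\|=O_P(r)$, which is now assumed. The second is (10), which we replace by
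$$\max_{k\notin\mathcal S}\|\tilde\beta_k\|\,\max_k\Xi_k=O_P\big(r\sqrt{\log I/N}\big).$$
The rest is unchanged. ∎

### Proof of Proposition 2

In the sufficiency proof of part 1, the random bounds involve only $\tilde\beta$, $\|z_{\mathcal S}\|$ and the $\Xi_k$. None of these depends on $(\mu,\lambda)$. Each deterministic factor is monotone in $\mu$ and in $\lambda$, so it is bounded by its value at a corner. The argument therefore holds on a single event for the whole rectangle.

In the upper bound of part 2, the only further random quantity is (16). Both (16) and $M_\psi$ are nonincreasing in $\lambda$, so they are bounded by their values at $\lambda_K^-$. ∎

### Proof of Corollary 1

Under the assumptions of Section 5,
$$\omega(t)\asymp\sqrt t\qquad\text{and}\qquad\inf_j(\theta_j+t\eta_j^2)\gtrsim t\qquad(0\le t\le1).\tag{17}$$
For the lower bound on $\omega(t)$ at small $t$, choose $j$ with $\theta_j\asymp t$; larger $t$ follow by monotonicity. The second relation holds because all but finitely many $\eta_j$ are bounded away from zero.

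Put $\lambda_*=1/(Nsd^2)$. If the minimum signal condition holds, then $d\gtrsim b\gg N^{-1/2}$. Hence $\lambda_*\to0$ and $d\,\omega(\sqrt s\lambda_*)\lesssim N^{-1/2}\ll b$. At $\lambda=\lambda_*$, the lower bound in (2) has order $r^\gamma N^{-1/2}$. The upper bound in (2) is implied by the bound in part 3 of Theorem 1, and also by (3). So any $\mu$ with $r^\gamma N^{-1/2}\ll\mu\ll b^\gamma/\sqrt{Ns}$ gives the $\mathbb H$-oracle property. Together with part 1 of Theorem 1, this proves the first claim.

Suppose the $\mathbb K$-oracle property holds. The smoothing condition forces $\lambda\to0$. Then (2), (3) and (17) give
$$b^{1+\gamma}\gg\sqrt s\,r^\gamma\Big(1+\sqrt{\lambda/\lambda_*}\Big)\Big(d+\sqrt{V_{\mathbb K}(\lambda)/N}\Big).\tag{18}$$
Conversely, $b^{1+\gamma}\gg\sqrt s\,r^\gamma d$ implies the minimum signal condition, because $b\lesssim d$. Thus (18) at $\lambda=\lambda_*$ is sufficient for attainability.

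Now $(1+\sqrt{\lambda/\lambda_*})\lambda^{-\alpha/2}\ge\lambda_*^{-\alpha/2}$, with equality up to a factor of two at $\lambda=\lambda_*$. This proves the second claim. For the third, (17) gives $V_{\mathbb K}(\lambda_*)/N\lesssim1/(N\lambda_*)=sd^2$, which is of order $d^2$ when $s$ is bounded. ∎

### Proof of Corollary 2

For $0<\lambda\le1$ and $1\le p\le4$, (17) gives
$$M_\psi\lesssim\lambda^{(1-p)/2},\qquad V_\psi(\lambda)\lesssim\lambda^{-p}.$$
If $\gamma=1$ and $p<2$, take $\lambda=1/N$ and $\sqrt{\log I}/N\ll\mu\ll N^{-p/2}$. If $\gamma>1$, take $\lambda=N^{-(\gamma-1)/5}$ and $\mu=r^\gamma$. In both cases Assumption 3 holds and $\Gamma_\psi\ll N^{-1/2}$.

Finally, let $\gamma=1$ and $p\ge2$, and suppose the support is correct. By part 1 of Theorem 1, $\lambda\to0$ and $\mu\gg r\sqrt\lambda$. If $\lambda=0$, then $M_\psi=\infty$. Otherwise, choosing $j$ with $\theta_j\asymp\lambda$ gives $M_\psi\gtrsim\lambda^{(1-p)/2}$, and so
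$$\sqrt N\,\Gamma_\psi\gtrsim\sqrt{\log I}\;\lambda^{1-p/2}\to\infty.$$
By part 2 of Theorem 1, the $\psi$-oracle property fails. ∎
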